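# The Price of Strong Sub-feasibility: Evaluations versus Rejected Trial Points in Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the worst-case cost of the method of strongly sub-feasible directions is determined. Such a method starts from an arbitrary point and never gives up a constraint that one of its iterates has satisfied. We consider $m$ smooth convex constraints with condition number $\kappa$, and allow at most $b$ trial points to be rejected. Firstly, an algorithm based on quadratic programming (QP) subproblems and systems of linear equations is proposed. Up to logarithmic factors, it reaches the feasible set after
$$\sqrt\kappa+\bar m+\sqrt{\bar m\kappa/(b+1)},\qquad \bar m:=\min\{m,\kappa\},$$
evaluations. Then it is proved that no deterministic first-order method does better when $b+1$ is at most a small multiple of $\sqrt\kappa$. With many constraints this gives a threshold: the cost stays of order $\kappa$ until $b$ is of order $\sqrt\kappa$, and then falls to $\sqrt\kappa$. Moreover, the quasi-strongly sub-feasible rule has the same cost whenever $\bar m(b+1)\le\kappa$ in this range. Finally, the cost of insisting on descent of a convex objective is shown to be $\Theta(\sqrt\kappa+\kappa/(b+1))$.

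## 1. Introduction

Consider the problem
$$\min\ f_0(x)\quad {\rm s.t.}\quad f_i(x)\le 0,\ \ i\in I:=\{1,\dots,m\},\tag{1.1}$$
where the functions $f_i:R^n\to R$ are smooth. Equality constraints can be brought into this form by the device of Mayne and Polak [2]. We write $g_i:=\nabla f_i$ and $I^-(x):=\{i\in I: f_i(x)\le0\}$.

Feasible direction methods need a feasible starting point. Combined Phase I–Phase II methods [3] remove this requirement. The method of strongly sub-feasible directions (see, e.g., [4]) also makes feasibility monotone: a trial point $y$ may replace the iterate $x$ only if
$$I^-(y)\supseteq I^-(x).\tag{S}$$
The method of quasi-strongly sub-feasible directions asks only for
$$|I^-(y)|\ge |I^-(x)|.\tag{Q}$$

Guo, Bai and Jian [1] combine (Q) with sequential quadratic programming. They prove, under regularity and second-order assumptions, that their iterates become feasible for (1.1) after finitely many steps. From their experiments they infer that (Q) is more efficient than (S). Their algorithm, like others of its kind, also evaluates the constraints at points that never become iterates, in the correction step and in the line search. This raises three questions. How many evaluations are needed to reach feasibility under these rules? Is (Q) cheaper than (S)? Are the discarded points necessary?

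For convex problems, two extreme cases have been studied. Methods built on quadratic upper models [5, 6] keep a feasible start feasible without discarding points, but their rates are not accelerated. Barrier methods with feasible evaluations are analyzed in [7, 8]. Accelerated methods [9, Section 2.3], [10] have optimal complexity, but their evaluation points obey neither rule. For nonconvex problems with infeasible starts, Li and Milz [11] recently gave an upper bound for a feasible-direction-type method. We know of no earlier lower bound that accounts for (S), (Q) or the number of discarded points.

We study these questions for convex constraints with $L$-Lipschitz gradients, assuming that some point within distance $R$ of the start satisfies all constraints with margin $\gamma>0$. Put
$$\kappa:=\frac{LR^2}{\gamma},\qquad \bar m:=\min\{m,\kappa\},\qquad \Phi:=\sqrt\kappa+\bar m+\sqrt{\frac{\bar m\kappa}{b+1}},$$
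where $b$ bounds the number of rejected trial points. Without any rule, the cost is of order $\sqrt\kappa$. The main results (Theorems 4.1 and 5.1) are as follows, with logarithmic factors omitted in the first four.

- For $b+1\le c\sqrt\kappa$, the optimal number of evaluations under (S) is of order $\Phi$.
- Without rejections, (S) and (Q) both cost $\sqrt{\bar m\kappa}$. Monotone feasibility therefore costs a factor $\sqrt{\bar m}$.
- For $m\ge\kappa$, a budget of $c\sqrt\kappa$ rejections is of no help under (S), whereas $\sqrt{2\kappa}$ rejections reduce the cost from $\kappa$ to $\sqrt\kappa$.
- Under either rule, the cost $\sqrt\kappa$ is attainable exactly when $b+1$ is at least of order $\min\{m,\sqrt\kappa\}$.
- If iterates must not increase a convex objective, then accuracy $\epsilon$ costs $\Theta(\sqrt\kappa+\kappa/(b+1))$ evaluations, where now $\kappa=LR^2/\epsilon$.

Several tools come from earlier work. Projection onto linearized level sets and its accelerated form are from [12, 13]. The Newton step on a logarithmic barrier is standard. Resisting oracles, chains and smoothed maxima are from [14, 9, 15], and Section 5 uses a localized Frank–Wolfe step [16, 17]. The new ingredients are a line search in which every rejection is paid for by a long projection step, and two constructions that force rejections.

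Section 2 describes the model and the algorithm, and Section 3 bounds its cost. Section 4 proves the lower bounds. Section 5 treats the descent test, and Section 6 concludes.

Throughout, $\ell_i(z;y):=f_i(y)+g_i(y)^T(z-y)$ and $a_+:=\max\{a,0\}$. Norms are Euclidean. The constants $c,C>0$ and those implied by $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2. Description of algorithm

Replacing $f_i(x)$ by $f_i(x^0+Rx)/\gamma$, we may take $x^0=0$, $R=\gamma=1$ and $L=\kappa$.

**Assumption 2.1.** *Numbers $M\ge\kappa\ge2$ are given, and:*

*(i) Each $f_i$, $i\in I$, is convex, and $g_i$ is $\kappa$-Lipschitz.*

*(ii) There is $x^*$ with $\|x^*\|\le1$ and $f_i(x^*)\le-1$ for all $i\in I$.*

*(iii) $|f_i(0)|+\|g_i(0)\|\le M$ for all $i\in I$.*

The number $M$ will enter only through $\ln M$. Linear independence of gradients is not assumed.

**Definition 2.1.** An *evaluation* at $y$ returns $f_i(y)$ and $g_i(y)$ for all $i\in I$. A *method* knows $m,\kappa,M,b$, and first evaluates its initial iterate $0$. It chooses each further trial point as an arbitrary deterministic function of all earlier answers. After evaluating the point, it either *accepts* it as the new iterate or *rejects* it. Acceptance is permitted only if the rule in force, (S) or (Q), holds. Rejection is always permitted.

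Let $N_S$ and $N_Q$ be the least $N$ for which some method under the respective rule reaches a feasible iterate with at most $N$ evaluations and at most $b$ rejections, on every instance of Assumption 2.1 in every dimension. Clearly $N_Q\le N_S$.

The algorithm keeps an estimate $v$ of $x^*$, initially $v=0$. To *cut at* an evaluated point $y$ means to replace $v$ by the solution $v^+$ of the QP subproblem
$$\min_z\ \|z-v\|^2\quad{\rm s.t.}\quad \ell_i(z;y)\le-1,\ \ i\in I.\tag{2.1}$$
We call $\delta:=\|v^+-v\|$ the *length* of the cut. By convexity, $x^*$ is feasible for (2.1), so $\|v^+-x^*\|^2\le\|v-x^*\|^2-\delta^2$. Hence, for any sequence of cuts,
$$\|v-x^*\|\le1,\qquad \sum\delta^2\le1.\tag{2.2}$$

**Lemma 2.1.** *Suppose that Assumption 2.1 holds. Let $y=x+\theta(v-x)$ with $0\le\theta\le1$.*

*(i) If $v$ results from a cut at $x$, and $\theta\le\theta_0:=\min\{\frac12,(2\kappa\|v-x\|^2)^{-1}\}$, then*
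$$f_i(y)\le(1-\theta)f_i(x)-\tfrac34\theta.$$

*(ii) If a cut of length $\delta$ at $y$ turns $v$ into $v^+$, then $u=x+\theta(v^+-x)$ satisfies*
$$f_i(u)\le(1-\theta)f_i(x)-\theta+\tfrac12\kappa\theta^2\delta^2.$$

*(iii) If $\theta\le\frac12$ and $h$ is convex with $L_h$-Lipschitz gradient, then for every $z$,*
$$h(y)\le(1-\theta)h(x)+\theta\big[h(y)+\nabla h(y)^T(z-y)\big]+\theta\nabla h(x)^T(v-z)+L_h\theta^2\|v-z\|^2.$$

**Proof.** (i) We have $f_i(y)\le(1-\theta)f_i(x)+\theta\ell_i(v;x)+\frac12\kappa\theta^2\|v-x\|^2$ and $\ell_i(v;x)\le-1$.

(ii) We have $f_i(u)\le(1-\theta)\ell_i(x;y)+\theta\ell_i(v^+;y)+\frac12\kappa\|u-y\|^2$ and $\ell_i(x;y)\le f_i(x)$.

(iii) Put $e=\nabla h(y)-\nabla h(x)$. By [9, Theorem 2.1.5],
$$h(x)\ge h(y)+\nabla h(y)^T(x-y)+\|e\|^2/(2L_h).$$
Since $(1-\theta)x+\theta z-y=\theta(z-v)$, the first two terms on the right of the claim add up to at least
$$h(y)+\theta\nabla h(x)^T(z-v)+\theta e^T(z-v)+\|e\|^2/(4L_h).$$
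The last two terms here add up to at least $-L_h\theta^2\|v-z\|^2$. ∎

The quadratic error in (iii) involves $\|v-z\|$ rather than $\|v-x\|$. This is what will allow long steps.

The algorithm also keeps an evaluated *base point* $x$, a set $J$ of *locked* constraints, and a level $\tau$. The base point need not be the latest accepted point. Define
$$s_i:=\begin{cases}-f_i(x),&i\in J,\\ \tau-f_i(x),&i\notin J,\end{cases}\qquad H:=\sum_{i\in I}\frac1{s_i},\qquad B:=-\sum_{i\in I}\ln s_i.$$
To *move to* $(u,\theta)$ means to set $x:=u$ and $\tau:=(1-\theta)\tau-\theta/2$. When all slacks $s_i$ are positive, put
$$r_i(u,\theta):=\frac{f_i(u)-(1-\theta)f_i(x)+\theta/2}{s_i},\qquad r^+:=\sum_{i}(r_i)_+,\qquad r^-:=\sum_i(-r_i)_+.$$

**Lemma 2.2.** *If all $s_i>0$, $0\le\theta\le\frac12$ and $r^+(u,\theta)\le\frac14$, then the move to $(u,\theta)$ keeps all slacks positive and changes $B$ by at most*
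$$2m\theta+4r^+-\ln(1+r^-).\tag{2.3}$$

**Proof.** The new slack is $(1-\theta-r_i)s_i$ for $i\notin J$, and is larger than this by $\theta/2$ for $i\in J$. Write $1-\theta-r_i=(1-\theta)(1-r_i/(1-\theta))$. Now use $-\ln(1-a)\le2a$ on $[0,\frac12]$ and $\prod_i(1+(-r_i)_+)\ge1+r^-$. ∎

To center the base point, we solve the system of linear equations
$$\Big(\kappa HE_n+\sum_{i}\frac{g_i(x)g_i(x)^T}{s_i^2}\Big)d=-\frac12\sum_i\frac{g_i(x)}{s_i},\tag{2.4}$$
where $E_n$ is the identity matrix. Put $a_i:=g_i(x)^Td/s_i$ and $\nu:=(\sum_ia_i^2+\kappa H\|d\|^2)^{1/2}$.

**Lemma 2.3.** *Suppose that Assumption 2.1 holds and all $s_i>0$.*

*(i) If $\nu>\frac14$, the move to $(x+d/(8\nu),0)$ keeps all slacks positive and decreases $B$ by at least $\frac1{32}$. Its length is at most $1/(8\sqrt{\kappa H})$.*

*(ii) If $\nu\le\frac14$, there are $\lambda_i\in[\frac12,\frac32]$ with $\|\sum_i\lambda_ig_i(x)/s_i\|\le\frac12\sqrt{\kappa H}$.*

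**Proof.** System (2.4) says that $\sum_i(1+2a_i)g_i(x)/s_i=-2\kappa Hd$. This gives (ii) with $\lambda_i=1+2a_i$. Multiplying by $d$ gives $\sum_ia_i=-2\nu^2$.

In (i), the new slacks are $(1-r_i)s_i$, where $r_i=a_i/(8\nu)+e_i$, $e_i\ge0$ and $\sum_ie_i\le\kappa H\|d\|^2/(128\nu^2)\le\frac1{128}$. Thus $(\sum_ir_i^2)^{1/2}\le\frac{17}{128}$ and $\sum_ir_i\le-\frac7{128}$. Since $-\ln(1-a)\le a+a^2$ for $|a|\le\frac12$, the change of $B$ is at most $-\frac7{128}+(\frac{17}{128})^2<-\frac1{32}$. The bound on the length follows from the definition of $\nu$. ∎

**Algorithm 2.1.**

Parameters: an integer $b$ with $0\le b\le m-1$, $\rho=(b+1)^{-1/2}$, $\varepsilon=\frac1{32}$.

Data: $x=v=0$, $J=\emptyset$, $\tau=M+1$.

**Step 1.** Lock constraints: Set $J:=I^-(x)$, and stop if $J=I$. Cut at $x$. Evaluate and accept $u=x+\theta_0(v-x)$, and move to $(u,\theta_0)$. If $I^-(u)\ne J$, repeat Step 1. Otherwise go to Step 2.

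**Step 2.** Center: Solve (2.4). If $\nu\le\frac14$, go to Step 3. Otherwise evaluate and accept $u=x+d/(8\nu)$, move to $(u,0)$, and repeat Step 2.

**Step 3.** Line search: Cut at $x$. Set
$$\bar\theta:=\min\Big\{\frac12,\frac{\varepsilon}{\rho\sqrt{\kappa H}}\Big\},\qquad\theta:=\min\{\theta_0,\bar\theta\}.$$

(a) Evaluate and accept $u=x+\theta(v-x)$. If $r^-(u,\theta)\ge\varepsilon$ or $2\theta>\bar\theta$, move to $(u,\theta)$ and go to Step 2. Otherwise go to (b).

(b) Set $\theta:=2\theta$, evaluate $y=x+\theta(v-x)$, and cut at $y$. If the cut has length $\delta>\rho$, reject $y$ and go to Step 2. Otherwise accept $y$ and go to (a).

**Interruption.** If a point accepted in Step 2 or 3 satisfies a constraint outside $J$, skip the rest of that step. Move to this point with its value of $\theta$ (zero in Step 2), and go to Step 1.

**Lemma 2.4.** *Suppose that Assumption 2.1 holds. All slacks are positive after every move, every acceptance obeys (S), and at most $b$ points are rejected. Every point accepted in Step 3 has $r^+\le\frac14$. In Step 3(a),*
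$$r^+\le e,\qquad r^-\ge\tfrac14\theta H-e,\qquad e:=\varepsilon^2\delta^2/(2\rho^2),\tag{2.5}$$
*where $\delta$ is the length of the cut in the preceding Step 3(b), and $\delta:=0$ at the first visit to (a).*

**Proof.** By (2.2), fewer than $b+1$ cuts are longer than $\rho$. This bounds the rejections.

Whenever a trial point is evaluated, $J$ is exactly the set of constraints satisfied by the latest accepted point. So (S) holds if the move to the trial point would leave positive slacks. We check this by induction, starting from $s_i\ge1$.

In Step 1, Lemma 2.1(i) shows that a newly locked constraint gets slack at least $\frac34\theta_0$. Every other slack is multiplied by at least $1-\theta_0$. Step 2 is covered by Lemma 2.3(i).

In Step 3(a), parts (i) and (ii) of Lemma 2.1 give $r_i\le(\frac12\kappa\theta^2\delta^2-\frac14\theta)/s_i$. As $\theta\le\bar\theta$, this proves (2.5). Also $e\le\frac14$, because $\delta\le\rho$.

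It remains to treat a point $y$ accepted in Step 3(b). Take $\lambda_i$ from Lemma 2.3(ii) and put $h=\sum_i\lambda_if_i/s_i$, so that $L_h\le\frac32\kappa H$. Apply Lemma 2.1(iii) with $z=v^+$. Since $\ell_i(v^+;y)\le-1$ and $\theta\delta\sqrt{\kappa H}\le\varepsilon$, we obtain
$$\sum_i\lambda_ir_i(y,\theta)\le\tfrac12\varepsilon+\tfrac32\varepsilon^2\le\varepsilon.$$
The preceding point $u$ of Step 3(a) is the midpoint of $x$ and $y$. The function $t\mapsto r_i(x+t(v-x),t)$ is convex and vanishes at $0$, so $r_i(y,\theta)\ge2r_i(u,\theta/2)$. The search did not stop at $u$, and therefore $r^-(y,\theta)\le2\varepsilon$. It follows that $\frac12r^+(y,\theta)\le\varepsilon+\frac32\cdot2\varepsilon$, that is, $r^+(y,\theta)\le\frac14$. Lemma 2.2 completes the induction. ∎

## 3. Global convergence and complexity

In this section we show that Algorithm 2.1 terminates, and count its evaluations.

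**Theorem 3.1.** *Suppose that Assumption 2.1 holds and $b+1\le m\le\kappa$. Then Algorithm 2.1 reaches a feasible iterate after*
$$O\Big(\big(m+\sqrt{m\kappa/(b+1)}\,\big)\ln^2M\Big)$$
*evaluations.*

**Proof.** A *pass* is an execution of Step 1, a centering move, or an execution of Step 3. Suppose that the first $K\ge1$ passes accept no feasible point, and put $\Lambda=\ln(KM)$.

After each of these passes some constraint is violated at $x$ and has positive slack. Hence $\tau>0$. Each move multiplies $\tau+\frac12$ by $1-\theta$, so the moves satisfy
$$\sum\theta\le\ln(2M+3).\tag{3.1}$$
The violated constraint has $s_i<\tau\le M+1$. Thus $H\ge1/(M+1)$, and a centering move has length at most $M$. Every other move forms a convex combination of $x$ with a point of norm at most $2$. Therefore $\|x\|\le2+KM$. By convexity, $f_i(x)\ge-M(1+\|x\|)$. Consequently
$$\ln s_i\le O(\Lambda),\qquad \ln(1/\theta_0)=O(\Lambda).\tag{3.2}$$
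In particular, each of the first $K+1$ passes uses $O(\Lambda)$ evaluations.

Step 1 is executed at most $m+1$ times. At most $m$ passes are interrupted, and at most $b$ end in a rejection. Call the remaining line searches *regular*, and let $K_c$ be the number of centering moves.

Initially $B\le0$, and by (3.2) we have $B\ge-O(m\Lambda)$ after the last pass. The increases of $B$ are bounded as follows.

- The terms $2m\theta$ in (2.3), and the same terms for Step 1, add up to $O(m\Lambda)$ by (3.1).
- Locking a constraint adds $O(\Lambda)$ by (3.2), and each constraint is locked once.
- The term $4r^+$ is at most $1$ for an interrupted line search.
- For the regular searches, (2.2) gives $\sum e\le\varepsilon^2(b+1)/2\le m$.

Lemmas 2.2 and 2.3 now give
$$\frac{K_c}{32}+\sum_{\rm regular}\ln(1+r^-)=O(m\Lambda).\tag{3.3}$$
So there are $O(m\Lambda)$ centering moves and $O(m\Lambda)$ regular searches with $r^-\ge\varepsilon$.

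Every other regular search has $r^-<\varepsilon$ and $\theta>\bar\theta/2$. By (3.1), only $O(\Lambda)$ of them have $\bar\theta=\frac12$. Let $\mathcal T$ be the set of the rest. On $\mathcal T$ we have
$$\theta^2H\ge\frac{\varepsilon^2(b+1)}{4\kappa},\qquad \theta H\le4(r^-+e)\le8\ln(1+r^-)+4e.$$
By the Cauchy–Schwarz inequality, (3.1) and (3.3),
$$|\mathcal T|\,\frac\varepsilon2\sqrt{\frac{b+1}\kappa}\le\Big(\sum_{\mathcal T}\theta\Big)^{1/2}\Big(\sum_{\mathcal T}\theta H\Big)^{1/2}=O(\sqrt m\,\Lambda).$$
Altogether,
$$K=O\Big(\big(m+\sqrt{m\kappa/(b+1)}\,\big)\ln(KM)\Big).$$
Since $m\le\kappa\le M$, this forces $K=O(M^3)$. Hence $\Lambda=O(\ln M)$, and the theorem follows. ∎

**Theorem 3.2.** *For all $m$ and $b$, we have $N_S=O(\Phi\ln^2M)$. If $b\ge\sqrt{2\kappa}$, then $N_S\le\lceil\sqrt{2\kappa}\,\rceil$.*

**Proof.** If $m\le\kappa$, apply Theorem 3.1 with $\min\{b,m-1\}$ in place of $b$. If $m>\kappa$, repeat Step 1 only. Then $x$ and $v$ stay within distance $1$ of $x^*$, so $\theta_0\ge1/(8\kappa)$. By (3.1), $O(\kappa\ln M)$ evaluations suffice, and none is rejected.

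The second claim is the usual accelerated bound (cf. [9, 13]), which we include for completeness. Start from $x^0=v^0=0$ and put $\alpha_j=2/(j+2)$. Cut at $y^j=x^j+\alpha_j(v^j-x^j)$ to get $v^{j+1}$, and set $x^{j+1}=x^j+\alpha_j(v^{j+1}-x^j)$. For $p_j=(1+\max_if_i(x^j))_+$, Lemma 2.1(ii) gives
$$(j+2)^2p_{j+1}\le j(j+2)p_j+2\kappa\delta_j^2.$$
By (2.2), $(j+1)^2p_j\le2\kappa$ for $j\ge1$. So $x^j$ is feasible for $j=\lceil\sqrt{2\kappa}\,\rceil-1$. Reject $y^1,\dots,y^{j-1}$, and evaluate and accept $x^j$. ∎

## 4. Lower bounds

In this section we fix a method that always succeeds within $N$ evaluations and $b$ rejections, and take the dimension sufficiently large. An instance is built in $k$ stages while the method runs. Each answer will be independent of the choices still to be made, so the run is a true run on the final instance. If the method stops early, the remaining data are fixed as in case (b) of the respective construction.

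### 4.1. A chain with unknown gaps

Let $1\le k\le\sqrt\kappa/12$, and put
$$r=\frac1{2\sqrt{k+1}},\qquad\sigma=\frac2r,\qquad\Delta=\frac1{2k\sigma}.$$
For orthonormal $e_1,\dots,e_{k+1}$ and gaps $\Delta_j\in[0,\Delta]$, write $z_j=e_j^Tx$ and
$$F(x)=-\sigma z_1+\frac\kappa8\Big[(z_1-r)_+^2+\sum_{j=1}^k(z_j-z_{j+1}-\Delta_j)_+^2\Big].\tag{4.1}$$
This function is convex with $\kappa$-Lipschitz gradient, $F(0)=0$ and $\|\nabla F(0)\|=\sigma\le\kappa-1$. It has the minimizer $x^*=(r+4\sigma/\kappa)\sum_je_j$, with $\|x^*\|\le1$ and $F(x^*)\le-2$.

**Lemma 4.1.** *Let $\eta\in[0,\infty]$. Suppose that, on every function (4.1), a method reaches $F\le-1$ within $N$ evaluations and $b$ rejections. Suppose also that until then it replaces its iterate $x$ by $y$ only if $F(y)\le F(x)+\eta$. Then $N\ge k$. If moreover $b\le k/2$, then*
$$N(1+N\eta)\ge\frac{\kappa}{2048(k+1)}.\tag{4.2}$$

**Proof.** At the start of stage $j$, the data $e_1,\dots,e_j$ and $\Delta_1,\dots,\Delta_{j-1}$ are fixed, and all earlier points have $z_j=0$. Later vectors will be orthogonal to all points of this stage.

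Let $y$ be a trial point and $x$ the current iterate. Let $\mu\ge0$ be the largest value of $z_j$ at the points evaluated before $y$. Let $\tilde F(y)$ be the value of (4.1) when $\Delta_j=\mu$ and $z_{j+1}=\dots=z_{k+1}=0$. Proceed as follows.

(a) If $\tilde F(y)>F(x)+\eta$, fix $\Delta_j=\mu$ and end the stage. The method must reject $y$.

(b) Otherwise, if $z_j(y)>\Delta$, fix $\Delta_j=\Delta$ and end the stage.

(c) Otherwise, continue the stage.

When the stage ends, choose $e_{j+1}$ orthogonal to all points so far, including $y$, and then answer. In case (c), the eventual $\Delta_j$ is at least $z_j(y)$, so the $j$th term of the sum vanishes at $y$ together with its gradient. The later terms do so in all cases. Thus the answers are consistent.

At a point of stage $j$ we have $z_1=\sum_{l\le j}(z_l-z_{l+1})$. Minimizing over each difference gives
$$F\ge-k(\sigma\Delta+2\sigma^2/\kappa)>-1.$$
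So all $k$ stages must be completed, and $N\ge k$.

If $b\le k/2$, at least $k/2$ stages contain no rejection. Such a stage ends by (b). For each of its points put $d=(\min\{z_j(y),\Delta\}-\mu)_+$. These numbers add up to $\Delta$ over the stage, and
$$F(y)+\tfrac\kappa8d^2\le\tilde F(y)\le F(x)+\eta.$$
Every other accepted point raises $F$ by at most $\eta$. Summing over all accepted points of the $k$ stages gives $\frac\kappa8\sum d^2\le1+N\eta$. Since $\sum d\ge k\Delta/2=1/(4\sigma)$, the Cauchy–Schwarz inequality gives (4.2). ∎

**Lemma 4.2.** *For all $m$ and $b$, we have $N_Q\ge c\sqrt\kappa$. If $b+1\le\sqrt\kappa/24$, then also*
$$N_Q\ge c\min\Big\{\frac\kappa{b+1},\sqrt{\frac{m\kappa}{b+1}}\Big\}.\tag{4.3}$$

**Proof.** For the first claim, take $f_i=F+1$ for all $i$, $\eta=\infty$ and $k=\lfloor\sqrt\kappa/12\rfloor$. The claim is trivial if $\kappa<144$. It implies (4.3) for $m=1$.

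For $m\ge2$, take $\eta=1/(m-1)$ and $f_i=F+(i-1)\eta$. Assumption 2.1 holds, and feasibility means $F\le-1$. The sets $I^-(x)$ are initial segments of $I$, and $1\in I^-(0)$. So at every infeasible iterate $x$, rule (Q) implies $F(y)\le F(x)+\eta$. Apply (4.2) with $k=2(b+1)$. ∎

### 4.2. Corridors with unknown turns

The term $\bar m$ in $\Phi$ needs a second construction. In each stage the iterates are confined between two walls, and either wall may bend just ahead of them. No long step is acceptable for both possible bends. Further terms hide the later corridors, so that a distant trial point uncovers at most one stage.

We use the smoothed maximum
$${\rm smax}(U):=\max\Big\{\lambda^TU+\tfrac12(1-\|\lambda\|^2):\ \lambda\ge0,\ \sum_j\lambda_j=1\Big\}.$$
It is convex and nondecreasing in each entry, and
$$\max_jU_j\le{\rm smax}(U)\le\max_jU_j+\tfrac12.$$
Its gradient is the projection of $U$ onto the simplex. This projection is $1$-Lipschitz and has entries $(U_j-\xi)_+$ for some $\xi\ge\max_jU_j-1$.

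Call an entry *idle* if it is at most $\max_jU_j-1$. Idle entries have weight zero, so deleting them changes neither the value nor the gradient. If only one entry is not idle, smax equals that entry.

Fix integers $1\le p\le k$. For orthonormal vectors $e_0,e_1,\dots,e_k,\bar e_1,\dots,\bar e_k$, put
$$t=e_0^Tx,\quad t_l=t-100(l-1),\quad z_l=\sqrt k\,e_l^Tx,\quad w_l=\sqrt k\,\bar e_l^Tx,\quad u_l=1100\,t_{l+1}-w_l.$$
Let $\chi(a)=\max_{0\le\alpha\le3/8}(\alpha a-\alpha^2/(2p))$. This function is convex, its derivative is $p$-Lipschitz, and
$$0\le\chi(a)\le\tfrac38a_+,\qquad2\chi(a)\ge\tfrac34a-1/p.\tag{4.4}$$
For each $l$, either $\psi_l^+=\psi_l^-=0$, or one of the two is $\chi(t_l-\mu_l)$ with $\mu_l\ge4$ and the other is zero. Given integers $0=q_1\ge q_2\ge\dots\ge q_k$, define
$$\begin{aligned}
c_l^\pm&=\tfrac34(t_l-4)\pm z_l+\psi_l^\pm,\\
W_l^\pm&=-t_l+{\rm smax}(0,\ c_l^\pm,\ u_1-1,\dots,u_{l-1}-1),\\
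G&={\rm smax}(-t,\ q_1+u_1,\dots,q_k+u_k).
\end{aligned}$$
The constraints, indexed by integers $j$ and $l$, are
$$G+j\le0\ \ (0\le j\le100k+1),\qquad W_l^\pm-j/p\le0\ \ (-100p\le j\le p,\ 1\le l\le k).\tag{4.5}$$
There are at most $310kp$ of them.

**Lemma 4.3.** *There is an absolute constant $C_0$ such that, after normalization, every system (4.5) satisfies Assumption 2.1 whenever $\kappa\ge C_0k^2$.*

**Proof.** All entries are convex, so all constraints are convex. In each smax, the Jacobian of the vector of entries has spectral norm $O(\sqrt k)$. At most one of its rows is not constant, and that row is $p$-Lipschitz. Hence $L=O(k)$.

Take the point in the span of the vectors with $t=2000k$, $w_l=1101t$ and $z_l=(\psi_l^--\psi_l^+)/2$. Its norm is $R=O(k)$. There we have $u_l\le-t$, $t_l\ge1900k$ and $c_l^\pm\le\frac{15}{16}t_l$. So $G\le-t+\frac12$ and $W_l^\pm\le-\frac1{16}t_l+\frac12$, and all constraints hold with margin $\gamma=k$.

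Thus $LR^2/\gamma=O(k^2)$. At the origin the values are $O(k)$ and the gradients are $O(\sqrt k)$, which gives Assumption 2.1(iii). ∎

**Lemma 4.4.** *Let $k\ge10(b+1)$. A method that obeys (S) and solves every system (4.5) with at most $b$ rejections has $N\ge kp/2$.*

**Proof.** *Construction.* At the start of stage $l$, the vectors $e_0,\dots,e_l,\bar e_1,\dots,\bar e_{l-1}$, the integers $q_1,\dots,q_l$, and the functions $\psi_j^\pm$ with $j<l$ are fixed. All points evaluated up to the end of this stage will have
$$w_j=0\ \ (j\ge l),\qquad z_j=0\ \ (j>l).\tag{4.6}$$
For a trial point $y$, let $\mu$ be the maximum of $4$ and the values of $t_l$ at the earlier points of this stage. Proceed as follows.

(a) If, for one of the two signs, the choice $\psi_l^\pm=\chi(t_l-\mu)$ makes $y$ violate a constraint on $W_l^\pm$ that holds at the current iterate, fix that choice and end the stage. The method must reject $y$.

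(b) Otherwise, if $u_l(y)>0$ or the entry $q_l+u_l$ of $G$ is not idle at $y$, fix $\psi_l^+=\psi_l^-=0$ and end the stage.

(c) Otherwise, continue the stage.

When the stage ends, choose $\bar e_l$ and (if $l<k$) $e_{l+1}$ orthogonal to all points so far, including $y$, and then answer. After the method has accepted or rejected $y$, set $q_{l+1}=\lceil G(x)\rceil$, where $x$ is its iterate.

*Consistency.* Consider a point satisfying (4.6), and any later choices with $q_j\le q_l$ for $j>l$. For $j>l$ we have $u_j\le u_l-1$, so every entry containing $u_j$ is idle. Also, by (4.4),
$$c_j^\pm\le\tfrac34(t_{l+1}-4)+\tfrac38(t_{l+1}-4)_+\qquad(j>l).$$
This is at most $-1$ if $t_{l+1}\le2$, and at most $u_l-2$ otherwise. So $c_j^\pm$ is idle as well.

In case (c), the entries containing $u_l$ are also idle. Moreover, any later choice of $\psi_l^\pm$ vanishes at $y$ together with its gradient. Hence no answer depends on later choices. This includes the answer at the origin, where $G=0$.

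*The constraints on $G$.* We show by induction that $-100(l-1)\le q_l\le0$, and that $G\le q_l$ at the iterate with which stage $l$ starts. If so, then $G\le q_l$ is one of the constraints (4.5), and (S) preserves it. Since $G\ge q_l+u_l$,
$$u_l\le0\quad\text{at every point accepted in stage $l$ or later.}\tag{4.7}$$
By (4.6), a point accepted in stage $l$ therefore has $t\le100l$, and so $G\ge-100l$. This gives $-100l\le q_{l+1}\le q_l$ and completes the induction. No such point is feasible, so all $k$ stages must be completed.

*Quiet stages.* Call stage $l$ *quiet* if it contains no rejection and $q_l-q_{l+1}\le1000$. Since $q_{k+1}\ge-100k$, at most $b+k/10\le k/5$ stages are not quiet.

A quiet stage ends by (b) at an accepted point. By (4.7), the reason is that $q_l+u_l$ is not idle there. Thus $q_l+u_l>G-\frac32>q_{l+1}-\frac52$. As $u_l=1100t_{l+1}$, the last point of a quiet stage $l$ satisfies
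$$-1<t_{l+1}\le0.\tag{4.8}$$
For at least $k-1-2k/5\ge k/2$ indices $l$, both stages $l-1$ and $l$ are quiet. Fix such an $l$. It suffices to show that stage $l$ contains at least $p$ points.

*Short steps.* All points of stage $l$ are accepted, and $\psi_l^\pm=0$. By (4.7), the entries $u_j-1$ of $W_l^\pm$ are idle at these points and at the iterate with which the stage starts. At that iterate, $z_l=0$ and $-1<t_l\le0$, so $W_l^\pm=-t_l<1$. Rule (S) and $t_l\le100$ then give
$$-100\le W_l^\pm\le1\quad\text{throughout the stage.}\tag{4.9}$$

Let $y$ be a point of the stage and $a=t_l(y)$. For each sign, let $\tilde W^\pm$ be the value that $W_l^\pm(y)$ would take under the corresponding choice in (a). Since smax is at least its second entry, (4.4) gives
$$\tilde W^++\tilde W^-\ge-\tfrac12a-6+\tfrac34(a-\mu)-1/p.\tag{4.10}$$
Case (a) did not occur, so $\tilde W^\pm\le1$. If $\mu<16$, then (4.10) yields $a\le84$.

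If $\mu\ge16$, let $x'$ be the earlier point of the stage with $t_l(x')=\mu$. From (4.9) we get $|z_l(x')|\le\mu/4+4$, and hence $c_l^\pm(x')\ge\mu/2-7\ge1$. All other entries are then idle, so
$$W_l^+(x')+W_l^-(x')=-\tfrac12\mu-6.$$
The constraints satisfied at $x'$ still hold at the current iterate, and their levels are $1/p$ apart. Since (a) did not occur, $\tilde W^\pm\le W_l^\pm(x')+1/p$. Now (4.10) yields $a-\mu\le12/p$.

Thus, when the running maximum of $t_l$ first reaches $16$ or more, it is at most $84$. After that it grows by at most $12/p$ per point. By (4.8), it exceeds $99$ at the end of the stage. So the stage contains more than $p$ points. ∎

We can now prove the main theorem.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following hold for all integers $m\ge1$, $b\ge0$ and all $M\ge\kappa\ge2$.*

*(i) If $b+1\le c\sqrt\kappa$, then $c\,\Phi\le N_S\le C\,\Phi\ln^2M$.*

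*(ii) If in addition $\bar m(b+1)\le\kappa$, then $c\,\Phi\le N_Q\le C\,\Phi\ln^2M$.*

*(iii) If $b\ge\sqrt{2\kappa}$, then $c\sqrt\kappa\le N_Q\le N_S\le\lceil\sqrt{2\kappa}\,\rceil$.*

**Proof.** The upper bounds are Theorem 3.2, and the lower bound $c\sqrt\kappa$ is in Lemma 4.2.

Suppose that $\bar m(b+1)\le\kappa$. Then
$$\bar m\le\sqrt{\bar m\kappa/(b+1)}\le\kappa/(b+1),$$
so (4.3) proves the lower bounds in (i) and (ii).

Suppose that $\bar m(b+1)>\kappa$. Then $\Phi\le\sqrt\kappa+2\bar m$, and it suffices to show $N_S\ge c\bar m$. Put $k=\lfloor\sqrt{\kappa/C_0}\rfloor$. For small $c$, the hypothesis of (i) gives $k\ge10(b+1)$. If $m<310k$, the bound $c\sqrt\kappa$ is enough. Otherwise take $p=\min\{k,\lfloor m/(310k)\rfloor\}$, and repeat constraints of (4.5) until there are $m$. Repetition does not affect (S). Lemmas 4.3 and 4.4 give $N_S\ge kp/2\ge c\bar m$. ∎

**Remark 4.1.** Suppose that a method under either rule always succeeds within $A\sqrt\kappa$ evaluations, where $A\ge1$. By (4.3), it needs $b+1\ge c\min\{\sqrt\kappa/A,\ m/A^2\}$. Conversely, by Theorem 3.2, $\min\{m-1,\lceil\sqrt{2\kappa}\,\rceil\}$ rejections allow $A=O(\ln^2M)$. So with many constraints, discarded evaluations like those in [1] are unavoidable in any method of optimal complexity.

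## 5. The descent test

Once the iterates are feasible, the line search of [1] requires descent of the objective. In this section we determine the cost of that requirement when the feasible set is an explicitly given closed convex set $X\ni0$, such as a polyhedron or $R^n$.

After normalization, $f_0$ is convex with $\kappa$-Lipschitz gradient, where $\kappa=LR^2/\epsilon\ge2$. It has a minimizer $x^*$ over $X$ with $\|x^*\|\le1$, and we seek an iterate with *gap* $f_0(x)-f_0(x^*)\le1$. A trial point $y$ may be accepted only if $y\in X$ and $f_0(y)\le f_0(x)$. Define $N_D$ as in Definition 2.1.

**Theorem 5.1.** *For all $b\ge0$,*
$$N_D=\Theta\Big(\sqrt\kappa+\frac\kappa{b+1}\Big).$$
*The lower bound holds already for $X=R^n$.*

**Proof.** For the lower bound, apply Lemma 4.1 with $f_0=F$ and $\eta=0$. As in Lemma 4.2, it gives $N_D\ge c\sqrt\kappa$, and it gives $N_D\ge c\kappa/(b+1)$ when $b+1\le\sqrt\kappa/24$. For larger $b$, the first bound implies the second.

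For the upper bound we may assume $b\le\sqrt\kappa$. Put $X_1=\{x\in X:\|x\|\le1\}$. Gradient projection on $X_1$ with steplength $1/\kappa$ is a descent method, and its gap after $j\ge1$ steps is at most $2\kappa/j$ [18, Theorem 3.1].

We claim that, for any integer $\beta\ge0$, a known bound $\Delta$ on the gap of $\bar x\in X_1$ can be reduced to $\frac34\Delta$ with at most $\beta$ rejections and
$$O\Big(1+\beta+\frac{\kappa}{(\beta+1)\Delta}\Big)\tag{5.1}$$
evaluations. For $\beta=0$, use gradient projection. For $\beta\ge1$, put
$$\omega=f_0(\bar x)-\tfrac34\Delta,\qquad\theta=\min\{\tfrac12,\beta\Delta/(16\kappa)\},\qquad x=\bar x,\qquad P=X_1.$$
Stop as soon as $P=\emptyset$ or $f_0(x)\le f_0(\bar x)-\frac14\Delta$. Until then, repeat the following step. Let $\pi$ be the point of least norm in $P$, and let $v$ minimize $g_0(x)^Tz$ over
$$P':=\{z\in P:\ \|z\|^2\le\|\pi\|^2+1/\beta\}.$$
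Evaluate $y=x+\theta(v-x)$. If $f_0(y)\le f_0(x)-\frac14\theta\Delta$, accept $y$ as the new $x$. Otherwise reject it and add the inequality $\ell_0(z;y)\le\omega$ to the definition of $P$.

If $P$ becomes empty, then $f_0(x^*)>\omega$. So in both stopping cases the gap is at most $\frac34\Delta$. At most $\lceil1/\theta\rceil$ points are accepted.

Every $z\in P'$ has $\|z-\pi\|^2\le\|z\|^2-\|\pi\|^2\le1/\beta$, and hence $\|v-z\|^2\le4/\beta$. Lemma 2.1(iii) gives
$$f_0(y)\le f_0(x)-\theta\big(f_0(x)-\ell_0(z;y)\big)+\tfrac14\theta\Delta,\qquad z\in P'.$$
Before stopping we have $f_0(x)>\omega+\frac12\Delta$. So a rejection implies $\ell_0(z;y)>\omega$ for all $z\in P'$. It therefore empties $P$ or raises $\|\pi\|^2$ by more than $1/\beta$. As $\|\pi\|\le1$, there are at most $\beta$ rejections. This proves the claim.

Take one gradient projection step. Then apply the claim with $\Delta_j=(4/3)^j$ and $\beta_j=\lfloor b/(7\sqrt{\Delta_j})\rfloor$ for $j=j_0,\dots,1$, where $j_0=\lceil\log_{4/3}(2\kappa)\rceil$. The final gap is at most $1$. Since $\sum_{j\ge1}\Delta_j^{-1/2}<7$, there are at most $b$ rejections. Since $\beta_j+1\ge(b+1)/(8\sqrt{\Delta_j})$, the costs (5.1) add up to $O(\ln\kappa+b+\kappa/(b+1))$. ∎

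**Remark 5.1.** Any deterministic first-order method fits this model if its best point so far is taken as the iterate. Hence a method with the optimal complexity $O(\sqrt\kappa)$ must, for large $\kappa$ and on some instance, evaluate at least $c\sqrt\kappa$ points that are worse than an earlier one. Also, Lemma 4.1 with $f_1=F+1$ and $\eta=0$ shows that requiring the maximal violation to decrease, as in [1], costs at least $c\kappa/(b+1)$ evaluations even for one constraint.

## 6. Conclusions

In this paper, the number of evaluations needed by strongly sub-feasible methods on smooth convex constraints is determined up to a factor $\ln^2M$, as a function of the number of constraints, the condition number and the number of rejected trial points. When $b+1\le c\sqrt\kappa$ and $\bar m(b+1)\le\kappa$, and in particular without rejections, the quasi-strong rule can save at most this logarithmic factor in the worst case. For the descent test the trade-off is determined up to a constant.

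Some cases remain open. For (Q) with $\bar m(b+1)>\kappa$, the bound (4.3) does not match Theorem 3.2, so a substantial advantage over (S) is still possible there. The threshold for $b$ is located only between $c\sqrt\kappa$ and $\sqrt{2\kappa}$. The upper bound in Theorem 5.1 does not cover nonlinear constraints known only through evaluations. Finally, the lower bounds concern deterministic methods, and their instances do not satisfy the linear independence assumption of [1].

## References

[1] C.-H. Guo, Y.-Q. Bai, J.-B. Jian, An improved sequential quadratic programming algorithm for solving general nonlinear programming problems, arXiv:1206.3359.

[2] D.Q. Mayne, E. Polak, Feasible directions algorithms for optimization problems with equality and inequality constraints, Math. Program. 11 (1976) 67–80.

[3] E. Polak, R. Trahan, D.Q. Mayne, Combined phase I–phase II methods of feasible directions, Math. Program. 17 (1979) 61–73.

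[4] J.-B. Jian, C.-H. Guo, C.-M. Tang, Y.-Q. Bai, A new superlinearly convergent algorithm of combining QP subproblem with system of linear equations for nonlinear optimization, arXiv:1206.6206.

[5] A. Auslender, R. Shefi, M. Teboulle, A moving balls approximation method for a class of smooth constrained minimization problems, SIAM J. Optim. 20 (2010) 3232–3259.

[6] D. Boob, Q. Deng, G. Lan, Level constrained first order methods for function constrained optimization, Math. Program. 209 (2025).

[7] O. Hinder, Y. Ye, Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints, Math. Oper. Res. 49 (2024).

[8] I. Usmanova, Y. As, M. Kamgarpour, A. Krause, Log barriers for safe black-box optimization with application to safe reinforcement learning, J. Mach. Learn. Res. 25 (2024).

[9] Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

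[10] Z. Zhang, G. Lan, Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization, arXiv:2210.05807.

[11] D. Li, J. Milz, A feasible-direction-type method for nonconvex optimization with infeasible starts, arXiv:2610.38842.

[12] C. Lemaréchal, A. Nemirovskii, Yu. Nesterov, New variants of bundle methods, Math. Program. 69 (1995) 111–147.

[13] G. Lan, Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, Math. Program. 149 (2015) 1–45.

[14] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[15] C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31 (2015) 1–14.

[16] M. Frank, P. Wolfe, An algorithm for quadratic programming, Naval Res. Logist. Quart. 3 (1956) 95–110.

[17] D. Garber, E. Hazan, A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization, SIAM J. Optim. 26 (2016) 1493–1528.

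[18] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009) 183–202.
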